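\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cK}{\mathcal K}
\newcommand{\bR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ddt}{\tfrac{d}{dt}}

\begin{document}
\title{Polyhedral monotonicity and incrementally\\ stable networks from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of two results of Kawano and Forni: the characterization of monotonicity with respect to a polyhedral cone by a Metzler embedding, and the incremental exponential stability of networks under linear dissipativity and coupling conditions.
Both follow from one inequality for the positive part of the difference of two trajectories, together with Farkas' lemma in the case of the characterization.
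The proofs use no variational system, invariance theorem or matrix measure.
They cover $C^1$ systems with constant input and output matrices, on any polyhedral cone for monotonicity and on any pointed polyhedral cone for stability.
\end{abstract}

\section{Introduction}
A system is monotone with respect to a cone $\cK$ if the difference of two trajectories cannot leave $\cK$ \cite{AS}. When $\cK=\{x:Kx\ge0\}$ is polyhedral, this property has a linear certificate. Kawano and Forni showed that it is equivalent to an identity $K\partial f(x)=P(x)K$ with $P(x)$ Metzler, together with sign conditions on the input and output matrices \cite[Theorem 4.3]{KF}. Building on this, they proved that a network of such systems is monotone and incrementally exponentially stable under linear inequalities on its nodes and couplings \cite[Theorems 4.9 and 4.10]{KF}. The characterization and the network theorem are the main results of \cite{KF}, and we reprove both in full.

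The existing proofs of the characterization have several stages. In \cite{KF}, monotonicity is first replaced by positivity of the variational system, by a theorem quoted from \cite{Walcher,FS}. Sufficiency then rests on the positivity of a linear time-varying system. Necessity rests on shifting the Jacobian by a multiple of the identity that is large enough on the whole cone. Jafarpour and Coogan prove the existence of this shift as a separate lemma \cite[Lemma 3.2]{JC}, extending \cite{SV}. They combine it with a quoted Jacobian criterion for monotonicity, for cones with nonempty interior \cite[Theorem 5.2]{JC}. The linear case goes back to the theory of invariant polyhedra \cite{CH}, and its proof in \cite{HST} uses Nagumo's theorem and an invariance result for Euler steps.

Stability requires a second argument. In \cite{KF}, one estimates the nonnegative solutions of the embedded variational system, splits a general solution into two nonnegative ones, and integrates the derivative of the flow along a segment. Related criteria, for the orthant \cite{Coogan,JDB} and for cones with nonempty interior \cite{JC}, are proved by computing a matrix measure and invoking a general contraction theorem.

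Our aim is to replace both arguments by one. For two trajectories we set $z=K(x-x')$ and follow its positive part $z^+$, which measures how far the trajectories are from being ordered. The scalar mean value theorem bounds the derivative of every nonnegatively weighted sum of the entries of $z^+$. This simplifies the theory in three ways:
(i) a single estimate gives order preservation and contraction, without differentiating the flow or solving an auxiliary system;
(ii) Farkas' lemma is applied directly on the faces of the cone, so no shift lemma is needed;
and (iii) the network theorem no longer depends on the characterization, and its proof uses only calculus and matrix multiplication.
We also need only $C^1$ vector fields, where \cite{KF} assumes $C^2$.

The ingredients have a long history. Estimating a positive part is the idea behind Kato's inequality \cite{Kato}, the theory of order-preserving semigroups in Banach lattices \cite{Calvert}, and the Crandall--Tartar lemma \cite{CT}. The closest argument for networks that we know is the $\ell_1$ contraction principle of Como, Lovisari and Savla on the orthant \cite{CLS}. A norm built from positive and negative parts is studied through its matrix measure in \cite{OM}. Giving an active constraint a multiplier of free sign is standard in linear programming and in work on invariant polyhedra. Our contribution is to arrange these ideas so that they prove the theorems of \cite{KF} as stated: $K$ may be rectangular, $\cK$ may have empty interior, and $P(\cdot)$ may have no regularity.

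Section~\ref{sec:ex} shows the method on a mass-spring system. Section~\ref{sec:main} states the inequality and the theorems. The proofs are collected in the appendix.

\vspace{2mm}
\noindent\textbf{Notation and mathematical preliminaries:}

Inequalities between vectors or matrices are entrywise. We write $z^+$ for the vector with entries $\max\{z_k,0\}$, $\one$ for the all-ones vector, and $\partial f$ for the Jacobian of $f$. A square matrix is \emph{Metzler} if its off-diagonal entries are nonnegative. A matrix $K\in\bR^{\ell\times n}$ with rows $K_1^\top,\dots,K_\ell^\top$ defines the polyhedral cone $\cK=\{x:Kx\ge0\}$. The cone is \emph{simple}, or pointed, when $\operatorname{rank}K=n$.

Inputs are locally integrable and trajectories are locally absolutely continuous. Two trajectories are compared on their common interval of existence.

We quote one result, Farkas' lemma in Carath\'eodory's form \cite[Theorem 7.1]{Schrijver}.
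\begin{quote}
\emph{Let $a_1,\dots,a_s,b\in\bR^n$. If $b^\top\eta\ge0$ whenever $a_j^\top\eta\ge0$ for all $j$, then $b$ is a nonnegative combination of linearly independent vectors among the $a_j$.}
\end{quote}
There are finitely many independent subfamilies, and on the span of each the coefficients are linear in $b$. Hence the sum of the coefficients is at most $\kappa|b|_1$, where $\kappa$ depends only on the $a_j$.

\section{Motivating Example: Mass-Spring System}\label{sec:ex}
Take the controlled mass-spring system and the cone of \cite[Section V]{KF}:
\[
\begin{aligned}
\dot x_1&=x_2,\\
\dot x_2&=-\varphi(x_1)-6x_1-6x_2,
\end{aligned}
\qquad
K=\begin{bmatrix}1&0\\2&1\end{bmatrix},
\]
where $|\partial\varphi|\le1$. For any two trajectories, $z=K(x-x')$ obeys
\[
\dot z_1=-2z_1+z_2,\qquad \dot z_2=(2-\theta)z_1-4z_2,
\]
where $\theta(t)\in[-1,1]$ is a secant slope of $\varphi$. The cross terms have nonnegative coefficients, so for almost every $t$
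\[
\ddt z_1^+\le-2z_1^++z_2^+,\qquad \ddt z_2^+\le3z_1^+-4z_2^+ .
\]
Thus $V=3z_1^++z_2^+$ satisfies $\dot V\le-V$.

If $x'(0)-x(0)\in\cK$, then $V$ starts at zero and stays there, which is monotonicity. For arbitrary initial states, we add the same estimate with $x$ and $x'$ exchanged. This shows that $3|z_1|+|z_2|$ decays exponentially, which is incremental stability. The next section carries this computation over to any $K$.

\section{Monotone Nonlinear Systems}\label{sec:main}

\subsection{Monotonicity and Incremental Stability}
Let $f:\bR^n\to\bR^n$ be of class $C^1$, and consider
\begin{equation}\label{sys}
\dot x=f(x)+Bu,\qquad y=Cx,
\end{equation}
with $u\in\bR^m$ and $y\in\bR^p$.

\begin{defn}
System \eqref{sys} is \emph{$\cK$-monotone} if any two trajectories with $x'(0)-x(0)\in\cK$ and $u(\cdot)\le u'(\cdot)$ satisfy $x'(t)-x(t)\in\cK$ and $y(t)\le y'(t)$ for $t\ge0$. For the closed system $\dot x=f(x)$, inputs and outputs are omitted. The closed system is \emph{incrementally exponentially stable} with rate $\lambda>0$ if there is $\gamma\ge1$ such that any two trajectories satisfy
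\[
|x(t)-x'(t)|_1\le\gamma e^{-\lambda t}|x(0)-x'(0)|_1,\qquad t\ge0 .
\]
\end{defn}

The certificate of \cite{KF} consists of a map $P:\bR^n\to\bR^{\ell\times\ell}$ and matrices $G$ and $H$ such that
\begin{subequations}\label{cert}
\begin{align}
K\partial f(x)&=P(x)K, & &P(x)\text{ Metzler for all }x,\label{certP}\\
G&=KB, & &G\ge0,\label{certG}\\
C&=HK, & &H\ge0.\label{certH}
\end{align}
\end{subequations}
We do not assume that $P$ is continuous, measurable or locally bounded. The following lemma is our main tool.

\begin{lem}[positive-part inequality]\label{lem}
Assume \eqref{certP}. Let $x$ and $x'$ be locally absolutely continuous curves with
\begin{equation}\label{pair}
\dot x-\dot x'=f(x)-f(x')+h(t)
\end{equation}
almost everywhere, and let $z=K(x-x')$. At almost every $t$, for each $a\in\bR^\ell$ with $a\ge0$ there is a point $\xi$ on the segment from $x'(t)$ to $x(t)$ such that
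\begin{equation}\label{key}
\ddt\,a^\top z^+\le a^\top P(\xi)z^++a^\top(Kh)^+ .
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

The choice $a=\one$ leads to \cite[Theorem 4.3]{KF}.

\begin{thm}[monotonicity]\label{thm:mon}
Let $\cK$ be any polyhedral cone. System \eqref{sys} is $\cK$-monotone if and only if \eqref{cert} holds for some $P(\cdot)$, $G$ and $H$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:mon}.
\end{proof}

Other choices of $a$ give decay. Case (a) below contains \cite[Theorem 4.5]{KF}.

\begin{thm}[incremental exponential stability]\label{thm:ies}
Let $\cK$ be simple, let \eqref{certP} hold, and let $\lambda>0$. Assume one of the following, and define $V$ accordingly:
\begin{itemize}
\item[(a)] some $v>0$ satisfies $v^\top P(x)\le-\lambda v^\top$ for all $x$, and $V(z)=v^\top z^+$;
\item[(b)] some $w>0$ satisfies $P(x)w\le-\lambda w$ for all $x$, and $V(z)=\max_k z_k^+/w_k$.
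\end{itemize}
Then all solutions of $\dot x=f(x)$ exist for all $t\ge0$. For any two of them, $z=K(x-x')$ satisfies
\begin{equation}\label{decay}
V(z(t))\le e^{-\lambda t}V(z(0)).
\end{equation}
The system is $\cK$-monotone and incrementally exponentially stable with rate $\lambda$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:ies}.
\end{proof}

\begin{rem}
A proof that solves the embedded system $\dot\zeta=P(x(t))\zeta$ on all of $\bR^\ell$ must first select a sufficiently regular $P$. For instance, take $\dot x=-x$ and
\[
K=\begin{bmatrix}1\\1\end{bmatrix},\qquad
P(x)=-I+g(x)\begin{bmatrix}-1&1\\1&-1\end{bmatrix}.
\]
Then \eqref{certP} and (a) hold with $v=\one$ and $\lambda=1$ for every $g\ge0$. If $g(x)=1/|x-1|$ for $x\ne1$ and $x(t)=e^{-t}$, the embedded system has no solution with $\zeta_1(0)\ne\zeta_2(0)$. The proof of Theorem~\ref{thm:ies} needs no selection, because it never integrates $P$.
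\end{rem}

\subsection{Dissipativity and Networks}
Consider the network
\begin{equation}\label{net}
\begin{gathered}
\dot x_i=f_i(x_i)+B_iu_i,\qquad y_i=C_ix_i,\\
u_i=W_i(y_1,\dots,y_N),\qquad i=1,\dots,N,
\end{gathered}
\end{equation}
where $f_i$ and $W_i$ are of class $C^1$. The next two results are \cite[Theorems 4.9 and 4.10]{KF}. Condition (i) of the first is the dissipativity certificate of \cite[Theorem 4.8]{KF}. The vectors $v_i,w_i,r_i,q_i$ are constant, and all conditions are required at all states and outputs.

\begin{thm}[network stability, out-degree]\label{thm:out}
For each $i$, let $P_i(\cdot)$, $G_i$ and $H_i$ satisfy \eqref{cert} for the $i$th subsystem and a simple polyhedral cone $\cK_i$. Assume that there are $\lambda_i>0$, $v_i>0$, $r_i$ and $q_i$ such that, for all $i$ and $j$,
\begin{itemize}
\item[(i)] $v_i^\top P_i+q_i^\top H_i\le-\lambda_iv_i^\top$ and $v_i^\top G_i\le r_i^\top$;
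\item[(ii)] $\partial_{y_j}W_i\ge0$;
\item[(iii)] $\sum_{k}r_k^\top\partial_{y_j}W_k\le q_j^\top$.
\end{itemize}
Then the solutions of \eqref{net} exist for all $t\ge0$, and the network is $(\cK_1\times\dots\times\cK_N)$-monotone and incrementally exponentially stable with rate $\min_i\lambda_i$.

If $v_i^\top G_i=r_i^\top$ for all $i$, the same conclusions hold with (ii) replaced by
\begin{itemize}
\item[(ii$'$)] $P_i+G_i(\partial_{y_i}W_i)H_i$ is Metzler, and $G_i(\partial_{y_j}W_i)H_j\ge0$ for $j\ne i$.
\end{itemize}
\end{thm}

\begin{thm}[network stability, in-degree]\label{thm:in}
Theorem~\ref{thm:out} remains true with vectors $w_i>0$ in place of the $v_i$, and with (i) and (iii) replaced by
\begin{itemize}
\item[(i$'$)] $P_iw_i+G_iq_i\le-\lambda_iw_i$ and $H_iw_i\le r_i$;
\item[(iii$'$)] $\sum_k(\partial_{y_k}W_i)r_k\le q_i$.
\end{itemize}
Here (ii$'$) may replace (ii) if $H_iw_i=r_i$ for all $i$.
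\end{thm}
\begin{proof}
Both theorems are proved in Appendix~\ref{app:net}.
\end{proof}

\section{Conclusion}
Under a Metzler embedding, monotonicity and incremental stability are two readings of the same estimate on $(K(x-x'))^+$. Monotonicity says that this vector stays at zero, and stability follows when it decays. The estimate replaces the variational analysis behind the characterization and the network theorems of \cite{KF}. The certificates are unchanged, so the linear programs of \cite{KF} that search for them apply as before.

\appendices

\section{Proof of Lemma \ref{lem}}\label{app:lem}
The curves $x$, $x'$ and $z^+$ are locally absolutely continuous. So at almost every $t$ in the interior of their interval they are differentiable and \eqref{pair} holds. Fix such a $t$. Let $S$ be the diagonal matrix with $S_{kk}=1$ if $z_k(t)>0$ and $S_{kk}=0$ otherwise. Then $\ddt z^+=S\dot z$. Indeed, $z_k^+=z_k$ near $t$ in the first case, and $z_k^+$ has a minimum at $t$ in the second.

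Apply the mean value theorem to the scalar function $a^\top SKf$ on the segment from $x'(t)$ to $x(t)$. By \eqref{certP}, some point $\xi$ of the segment satisfies
\[
\ddt\,a^\top z^+=a^\top SP(\xi)z+a^\top SKh .
\]
Clearly $SKh\le(Kh)^+$. Also $SP(\xi)z\le P(\xi)z^+$, because
\[
S_{kk}P_{kj}(\xi)z_j\le P_{kj}(\xi)z_j^+\quad\text{for all }k,j .
\]
For $j=k$ this is an equality. For $j\ne k$ it follows from $P_{kj}(\xi)\ge0$ and $S_{kk}z_j\le z_j^+$. Since $a\ge0$, we obtain \eqref{key}.
\hfill$\square$

\section{Proof of Theorem \ref{thm:mon}}\label{app:mon}
Both directions use the following condition, for all $\xi$ and $i$:
\begin{equation}\label{face}
\eta\in\cK,\ K_i^\top\eta=0\ \implies\ K_i^\top\partial f(\xi)\eta\ge0 .
\end{equation}
If \eqref{face} holds, Farkas' lemma for the vectors $K_1,\dots,K_\ell,-K_i$ gives
\[
K_i^\top\partial f(\xi)=\sum\nolimits_jP_{ij}(\xi)K_j^\top,\qquad P_{ij}(\xi)\ge0\text{ for }j\ne i,
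\]
with $\sum_j|P_{ij}(\xi)|\le\kappa|\partial f(\xi)^\top K_i|_1$, where $\kappa$ depends only on $K$. So \eqref{face} yields \eqref{certP} with a map $P$ that is bounded on bounded sets.

\emph{(only if part)} Let $\eta\in\cK$, $s>0$, and $\mu\in\bR^m$ with $\mu\ge0$. Compare the trajectories with $x(0)=\xi$, $u\equiv0$ and $x'(0)=\xi+s\eta$, $u'\equiv\mu$. If $K_i^\top\eta=0$, the nonnegative function $K_i^\top(x'-x)$ vanishes at $t=0$. Its right derivative there is therefore nonnegative:
\[
K_i^\top\big(f(\xi+s\eta)-f(\xi)+B\mu\big)\ge0 .
\]
Taking $\eta=0$ gives $KB\ge0$, which is \eqref{certG}. Taking $\mu=0$, dividing by $s$ and letting $s\to0$ gives \eqref{face}, hence \eqref{certP}. Finally, $y(0)\le y'(0)$ gives $C\eta\ge0$ for all $\eta\in\cK$. Farkas' lemma, applied to each row of $C$, then gives \eqref{certH}.

\emph{(if part)} For $\eta$ as in \eqref{face}, condition \eqref{certP} gives
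\[
K_i^\top\partial f(\xi)\eta=\sum\nolimits_{j\ne i}P_{ij}(\xi)K_j^\top\eta\ge0 .
\]
So \eqref{face} holds, and we may take $P$ bounded on bounded sets. Consider two trajectories on $[0,T]$ with $x'(0)-x(0)\in\cK$ and $u\le u'$. They satisfy \eqref{pair} with $Kh=G(u-u')\le0$, and the segments joining them lie in a bounded set. Lemma~\ref{lem} with $a=\one$ gives $\ddt\one^\top z^+\le c\,\one^\top z^+$ almost everywhere, for some constant $c$. Since $z^+(0)=0$, it follows that $z^+\equiv0$. Thus $x'-x\in\cK$ and $y-y'=Hz\le0$.
\hfill$\square$

\section{Proof of Theorem \ref{thm:ies}}\label{app:ies}
We first show that any pair of curves as in Lemma~\ref{lem} satisfies, almost everywhere,
\begin{equation}\label{dV}
\ddt V(z)\le-\lambda V(z)+V(Kh).
\end{equation}
In case (a), this is \eqref{key} with $a=v$.

In case (b), $V(z)$ is locally absolutely continuous. Fix an interior time at which it is differentiable and the lemma applies, and let $k$ attain the maximum. The nonnegative function $V(z)-z_k^+/w_k$ vanishes at this time, so its derivative is zero. Moreover $z^+\le V(z)w$, with equality in entry $k$. Since $P(\xi)$ is Metzler,
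\[
(P(\xi)z^+)_k\le V(z)(P(\xi)w)_k\le-\lambda V(z)w_k .
\]
Now \eqref{dV} follows from \eqref{key}, with $a$ equal to the $k$th unit vector divided by $w_k$.

For two solutions we have $h=0$, and \eqref{dV} integrates to \eqref{decay}. Since $V(z)=0$ exactly when $x'-x\in\cK$, this proves monotonicity.

The function $V$ is sublinear and $K$ is injective, so $\|\eta\|=V(K\eta)+V(-K\eta)$ is a norm on $\bR^n$. Adding \eqref{decay} for the pairs $(x,x')$ and $(x',x)$ gives
\[
\|x(t)-x'(t)\|\le e^{-\lambda t}\|x(0)-x'(0)\| .
\]
Incremental exponential stability follows by equivalence of norms.

Finally, add \eqref{dV} for the pairs $(x,0)$ and $(0,x)$, for which $h=f(0)$ and $h=-f(0)$ respectively. This gives $\ddt\|x\|\le-\lambda\|x\|+\|f(0)\|$. Every solution is therefore bounded, and so exists for all $t\ge0$.
\hfill$\square$

\section{Proof of Theorems \ref{thm:out} and \ref{thm:in}}\label{app:net}
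Let $K,P,B,C,G,H$ be the block diagonal matrices formed from the subsystems, and let $f,W,v,w,r,q$ be the stacked vectors. Then $K$ is injective and defines the product cone. Put $D=\partial W(Cx)$ and $\lambda=\min_i\lambda_i$. The network is $\dot x=F(x):=f(x)+BW(Cx)$, and \eqref{cert} gives
\[
K\partial F=MK,\qquad M:=P+GDH .
\]
Under either (ii) or (ii$'$), the matrix $M$ is Metzler.

In Theorem~\ref{thm:out} we have $v^\top GD\le r^\top D\le q^\top$. The first step uses either $D\ge0$ or $v^\top G=r^\top$, and the second is (iii). Since $H\ge0$,
\[
v^\top M\le v^\top P+q^\top H\le-\lambda v^\top .
\]
In Theorem~\ref{thm:in} we have $DHw\le Dr\le q$ in the same way. Since $G\ge0$,
\[
Mw\le Pw+Gq\le-\lambda w .
\]
In each case Theorem~\ref{thm:ies}, applied to $F$ and $M$, gives all the conclusions.
\hfill$\square$

\begin{thebibliography}{99}
\bibitem{AS} D. Angeli and E. D. Sontag, ``Monotone control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 48, pp. 1684--1698, 2003.
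\bibitem{KF} Y. Kawano and F. Forni, ``$\mathcal K$-monotonicity and feedback synthesis for incrementally stable networks,'' arXiv:2207.09828.
\bibitem{Walcher} S. Walcher, ``On cooperative systems with respect to arbitrary orderings,'' \emph{J. Math. Anal. Appl.}, vol. 263, pp. 543--554, 2001.
\bibitem{FS} F. Forni and R. Sepulchre, ``Differentially positive systems,'' \emph{IEEE Trans. Autom. Control}, vol. 61, pp. 346--359, 2016.
\bibitem{JC} S. Jafarpour and S. Coogan, ``Monotonicity and contraction on polyhedral cones,'' arXiv:2210.11576.
\bibitem{SV} H. Schneider and M. Vidyasagar, ``Cross-positive matrices,'' \emph{SIAM J. Numer. Anal.}, vol. 7, pp. 508--519, 1970.
\bibitem{CH} E. B. Castelan and J.-C. Hennet, ``On invariant polyhedra of continuous-time linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 38, pp. 1680--1685, 1993.
\bibitem{HST} Z. Horv\'ath, Y. Song, and T. Terlaky, ``A novel unified approach to invariance conditions for a linear dynamical system,'' arXiv:1405.5167.
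\bibitem{Coogan} S. Coogan, ``A contractive approach to separable Lyapunov functions for monotone systems,'' arXiv:1704.04218.
\bibitem{JDB} S. Jafarpour, A. Davydov, and F. Bullo, ``Non-Euclidean contraction theory for monotone and positive systems,'' arXiv:2104.01321.
\bibitem{Kato} T. Kato, ``Schr\"odinger operators with singular potentials,'' \emph{Israel J. Math.}, vol. 13, pp. 135--148, 1972.
\bibitem{Calvert} B. D. Calvert, ``Nonlinear equations of evolution,'' \emph{Pacific J. Math.}, vol. 39, no. 2, 1971.
\bibitem{CT} M. G. Crandall and L. Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proc. Amer. Math. Soc.}, vol. 78, pp. 385--390, 1980.
\bibitem{CLS} G. Como, E. Lovisari, and K. Savla, ``Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing,'' arXiv:1308.1993.
\bibitem{OM} R. Ofir and M. Margaliot, ``Contraction with respect to the maximum subset-sum norm: theory and applications,'' arXiv:2612.34480.
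\bibitem{Schrijver} A. Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\end{thebibliography}

\end{document}
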